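\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\corr}{\operatorname{corr}}

\title{\bf An elementary proof of the chi-squared test of
homogeneity for NDARMA series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pearson's chi-squared statistic is the usual tool for comparing the category
frequencies of several samples, but its null distribution changes when the
observations are autocorrelated. Deonovic and Smith showed that for NDARMA
series the classical limit is restored on dividing by a constant $c$, and they
based a convergence diagnostic for Markov chain Monte Carlo on this fact.
Their proof uses a mixing theorem for NDARMA processes, a central limit theorem
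for mixing sequences, and Cram\'er's theory of minimum chi-squared estimation.
In this paper a proof is given that needs none of the three. Every observation
is a copy of one innovation, and $c$ is the second moment of the number of
copies made of an innovation. Once the observations are grouped accordingly,
the textbook characteristic function argument for independent variables
applies. The proof covers all model orders and places no condition on the
relative lengths of the series.
\end{abstract}

\noindent{\it Keywords:} Categorical time series, chi-squared, NDARMA,
random partition

\section{Introduction}

When Markov chain Monte Carlo (MCMC) is used to sample a categorical parameter,
convergence can be assessed by asking whether separate runs visit the
categories equally often. Pearson's statistic $X^2$ measures the discrepancy,
but positive autocorrelation inflates it. \citet[Proposition~2.1]{ds} quantify
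the inflation for the NDARMA model of \citet{jl83}: under the null hypothesis
$X^2/c$ has the usual chi-squared limit, where $c$ is the sum of the
autocorrelations over all integer lags.

It is not obvious that one constant should correct every category at once. The
reason is that an NDARMA series consists of independent draws, each recorded a
random number of times that does not depend on its value. If every draw in an
independent sample is recorded twice, then $X^2$ doubles. The proof below is
the version of this remark for a random number of repetitions.

\subsection{Other methods}

The proof of \citet{ds} has a probabilistic part and an algebraic part. The
first takes from \citet{w13} the lagged covariances of the category indicators
and the fact that NDARMA processes are mixing, and then applies the central
limit theorem for mixing sequences \citep[Theorem~27.4]{b95}. The second
linearizes the statistic through the modified minimum chi-squared equations of
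\citet{c46} and finds the eigenvalues of an $rs\times rs$ covariance matrix,
for $r$ categories and $s$ series. Goodness of fit for a single series had been
treated earlier by \citet{jl78} for DARMA models and by \citet{wg08} for NDARMA
models.

\citet{rs81} study chi-squared statistics in sample surveys, where a factor
such as $c$ is called a design effect. Their theory can replace the algebraic
part. However, it starts from asymptotically normal proportions, so the whole
probabilistic part is still required.

Closest in method is the work on random partitions whose blocks receive
independent colors. \citet{g01} proves central limit theorems for colored
percolation clusters, both conditionally on the clusters and unconditionally.
\citet{iw22} use Stein's method to obtain a criterion for general partitions,
stated in terms of the probabilities that two, three and four points share a
block. The idea of conditioning on the partition is taken from this work,
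although none of its theorems is used.

Other devices are borrowed as well. Writing an observation as an innovation with
a random index, and reading correlations as probabilities that two indices
agree, goes back to Jacobs and Lewis (1978, 1983). Collecting a partial sum by
innovations is standard for linear processes \citep{ps92}. The shift of index
in Equation~\ref{eq:moment} is an instance of the mass-transport principle
\citep[Chapter~8]{lp16}, and the closing rotation of a Gaussian matrix is
classical. The contribution of this paper is to combine these devices around the
stationary sequence of copy counts, so that the one identity $c=\E[W_0^2]$ both
identifies the constant and supplies the only moment needed for normality.

Section~\ref{sec:meth} states the result and describes the approach.
Section~\ref{sec:disc} compares the argument with the original one. The model
and the complete proof are in Section~\ref{sec:supp}.

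\section{Methods}
\label{sec:meth}

\subsection{Frequency Distribution}

Consider $s\geq2$ independent series $X^{(i)}_1,\ldots,X^{(i)}_{n_i}$,
$i=1,\ldots,s$, with values in $\mathcal V=\{1,\ldots,r\}$, and put
$n=n_1+\cdots+n_s$. Write $\hat p^{(i)}_j$ for the proportion of series $i$
that falls in category $j$, $\hat p_j=\sum_i n_i\hat p^{(i)}_j/n$ for the
pooled proportion, and $R=\{j:\hat p_j>0\}$ for the set of observed categories.
Pearson's statistic and the correction factor are
\begin{equation}
X^2=\sum_{i=1}^s\sum_{j\in R}
\frac{n_i(\hat p^{(i)}_j-\hat p_j)^2}{\hat p_j},
\qquad
c=1+2\sum_{h=1}^\infty\corr\bigl(X^{(1)}_1,X^{(1)}_{1+h}\bigr).
\label{eq:def}
\end{equation}
Convergence in distribution is denoted by $\Rightarrow$.

\begin{proposition}[Test of Homogeneity; \citealp{ds}]
\label{prop:main}
Suppose the series follow an NDARMA$(p,q)$ model with common coefficients
$\phi_1,\ldots,\phi_p,\varphi_0,\ldots,\varphi_q$ and a common marginal
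distribution $\mathbf p=(p_1,\ldots,p_r)^\intercal$, which has $r_+\geq2$
positive entries. Then $1\leq c<\infty$ and, as $\min_i n_i\to\infty$,
\[
\Pr\{|R|=r_+\}\to1
\qquad\text{and}\qquad
X^2/c\Rightarrow\chi^2_{(r_+-1)(s-1)}.
\]
That is, $X^2/c$ is asymptotically chi-squared with $(|R|-1)(s-1)$ degrees of
freedom.
\end{proposition}

The condition $r_+\geq2$ only ensures that the correlations are defined. If
$r_+=1$, the series are constant and $X^2=0$.

\subsection{Copy Counts}

At each time an NDARMA series copies either one of its own earlier values or
one of a sequence of independent innovations $\epsilon_k$. Following the copies
backward from time $t$ leads to a single innovation, so that
$X_t=\epsilon_{\tau(t)}$ for a random index $\tau(t)$. Define the copy count
\[
W_k=\#\{t\in\mathbb Z:\tau(t)=k\}.
\]
The counts are stationary and independent of the innovations. The proof rests
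on two facts about them: for any function $f$ on $\mathcal V$,
\[
\E[W_0^2]=c
\qquad\text{and}\qquad
\sum_{t=1}^m f(X_t)=\sum_{k=1}^m W_kf(\epsilon_k)+O_P(1).
\]
Given the counts, the last sum has independent terms, and its variance is about
$c$ times that of an independent sample of size $m$, whatever the function $f$.
The details are given in the supplementary material.

For example, in the DAR(1) model the previous value is kept with probability
$\phi$, and otherwise the current innovation is taken. An innovation is then
either unused or starts a run of geometric length, so
$\Pr\{W_0=w\}=(1-\phi)^2\phi^{w-1}$ for $w\geq1$. The second moment is the
familiar $c=(1+\phi)/(1-\phi)$.

\section{Discussion}
\label{sec:disc}

The proof starts from the definition of the model and quotes no property of
NDARMA processes. It uses no mixing coefficients, no central limit theorem for
mixing sequences, Markov chains or martingales, no estimating equations, and no
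eigenvalue calculation. The general limit theorems it relies on are those used
for independent data: dominated convergence, L\'evy's continuity theorem,
Slutsky's lemma and the continuous mapping theorem. The dependence among the
copy counts enters only through a weak law of large numbers, which is proved
where it is needed.

The ratios $n_i/n$ may tend to zero or fail to converge. The projection matrix
displayed by \citet{ds} weights all series equally, which corresponds to
asymptotically equal lengths. The general case calls for the weights
$\sqrt{n_i/n}$ used below. By Slutsky's lemma, $c$ may also be replaced by any
consistent estimate.

The argument also bears on diagnostics within a chain.
Proposition~\ref{prop:main} remains true when the $s$ series are disjoint,
nonrandom time intervals of one NDARMA series, even adjacent ones. Indeed,
Equation~\ref{eq:edge} replaces the sums over these intervals by sums over
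disjoint sets of innovations, which are independent given the copy counts.
Their conditional characteristic functions are bounded by one and, by Step~3
below and stationarity, converge in probability to constants. The joint
characteristic function therefore converges to the product of these constants,
and this is the only purpose for which independence of the series is used.
Like the proposition itself, this conclusion concerns the NDARMA model and not
arbitrary MCMC output.

\section{SUPPLEMENTARY MATERIAL}
\label{sec:supp}

\subsection{NDARMA Model}

The model of \citet{jl83}, in the notation of \citet{wg08}, is built from two
i.i.d.\ sequences indexed by $\mathbb Z$ and independent of each
other.\footnote{The definition is sometimes worded by asking that each
$\mathbf D_t$ be independent of the innovations together with the past
$\{X_u\}_{u<t}$. The law of the series is the same. Rerunning the recursion
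after time $t_0$ with fresh independent selectors preserves that law, and the
rerun value at $t$ is $\epsilon_{\tau(t)}$ once $t_0<\tau(t)$, where $\tau$ is
built from the fresh selectors as in Step~1. Now let $t_0\to-\infty$.}
The innovations $\epsilon_t$ have distribution $\mathbf p$ on $\mathcal V$. The
selectors are
\[
\mathbf D_t=(\alpha_{t,1},\ldots,\alpha_{t,p},\beta_{t,0},\ldots,\beta_{t,q})
\sim\text{Multinomial}(1;\phi_1,\ldots,\phi_p,\varphi_0,\ldots,\varphi_q),
\]
so exactly one entry of $\mathbf D_t$ is 1 and the others are 0. An
NDARMA$(p,q)$ series is a $\mathcal V$-valued solution of
\[
X_t=\sum_{i=1}^p\alpha_{t,i}X_{t-i}+\sum_{j=0}^q\beta_{t,j}\epsilon_{t-j},
\qquad t\in\mathbb Z.
\]
It is customary to require $\varphi_q>0$, and $\varphi_0>0$ when $p\geq1$. Only
the consequence $\phi:=\phi_1+\cdots+\phi_p<1$ is used here.

\subsection{Proof of proposition \ref{prop:main}}

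A single series is treated first.

\begin{proposition}[One Series]
\label{prop:one}
Let $X_t$ be an NDARMA series with $r_+\geq2$. Then $1\leq c<\infty$. If
$f:\mathcal V\to\mathbb R$ has $\E[f(\epsilon_0)]=0$ and
$\E[f(\epsilon_0)^2]=\sigma^2$, then $S_m=\sum_{t=1}^m f(X_t)$ satisfies
\[
\E\bigl[e^{\mathrm iS_m/\sqrt m}\bigr]\to e^{-c\sigma^2/2}
\qquad\text{as } m\to\infty.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the constant.}
Start at time $t$. From the current time $u$, move to $u-i$ if
$\alpha_{u,i}=1$, and stop with $\tau(t)=u-j$ if $\beta_{u,j}=1$. No selector
is read twice, so the probability of making at least $\ell$ moves is
$\phi^\ell$. Hence the procedure stops almost surely, and
$X_t=\epsilon_{\tau(t)}$. The lag $L=-\tau(0)\geq0$ is at most $q$ plus $p$
times the number of moves, so $\E[L]<\infty$. The pair $(t-\tau(t),W_t)$ is a
fixed function of the shifted selectors $(\mathbf D_{t+u})_{u\in\mathbb Z}$.
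These pairs therefore form a stationary sequence independent of the
innovations.

Given the selectors, $X_t$ and $X_{t+h}$ both have distribution $\mathbf p$.
They are equal if $\tau(t)=\tau(t+h)$ and independent otherwise. Thus
\[
\corr(X_t,X_{t+h})=\Pr\{\tau(0)=\tau(h)\}.
\]
For $h\geq1$ this is at most $\Pr\{\tau(h)\leq0\}=\Pr\{L\geq h\}$, so
$1\leq c\leq1+2\E[L]<\infty$. Counting ordered pairs of copies of $\epsilon_0$
and shifting time by $t$ gives
\begin{equation}
\begin{split}
\E[W_0^2]&=\sum_{h,t\in\mathbb Z}\Pr\{\tau(t)=\tau(t+h)=0\}\\
&=\sum_{h,t\in\mathbb Z}\Pr\{\tau(0)=\tau(h)=-t\}
=\sum_{h\in\mathbb Z}\Pr\{\tau(0)=\tau(h)\}=c.
\end{split}
\label{eq:moment}
\end{equation}

\emph{Step 2: regrouping.}
Let $I=\{1,\ldots,m\}$ and $T_m=\sum_{k=1}^m W_kf(\epsilon_k)$. Then $S_m$ adds
$f(X_t)$ over the times with $t\in I$, and $T_m$ adds it over the times with
$\tau(t)\in I$. Now $\tau(t)$ is distributed as $t-L$, and an interval differs
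from its translate by $L$ in at most $2L$ points. Hence
\begin{equation}
\E|S_m-T_m|
\leq\max|f|\;\E\sum_{t\in\mathbb Z}\bigl|\mathbf 1_I(t)-\mathbf 1_I(t-L)\bigr|
\leq2\max|f|\;\E[L].
\label{eq:edge}
\end{equation}
The bound does not depend on $m$, so it suffices to prove the limit for $T_m$.

\emph{Step 3: the limit.}
Let $\psi(x)=\E[e^{\mathrm ixf(\epsilon_0)}]$. Conditioning on the counts gives
\[
\E\bigl[e^{\mathrm iT_m/\sqrt m}\bigr]=\E\prod_{k=1}^m\psi(W_k/\sqrt m).
\]
The functions $\psi(x)$ and $e^{-\sigma^2x^2/2}$ are bounded by one in modulus
and agree to second order at $0$. Therefore
$|\psi(x)-e^{-\sigma^2x^2/2}|=x^2\delta(x)$, where $\delta$ is bounded and
$\delta(x)\to\delta(0)=0$ as $x\to0$. The inequality
$|\prod z_k-\prod z_k'|\leq\sum|z_k-z_k'|$, valid in the closed unit disc, and
stationarity give
\[
\E\left|\prod_{k=1}^m\psi\Bigl(\frac{W_k}{\sqrt m}\Bigr)
-\exp\Bigl(-\frac{\sigma^2}{2m}\sum_{k=1}^mW_k^2\Bigr)\right|
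\leq\E\Bigl[W_0^2\,\delta\Bigl(\frac{W_0}{\sqrt m}\Bigr)\Bigr],
\]
which tends to $0$ by Equation~\ref{eq:moment} and dominated convergence.

It remains to see that $m^{-1}\sum_{k=1}^mW_k^2\to c$ in $L^1$, for then the
exponential tends to $e^{-c\sigma^2/2}$ in $L^1$. This is the ergodic theorem,
and here it can be checked directly. Given $\eta>0$, the integrable variable
$W_0^2$ is within $\eta$ in $L^1$ of a bounded function $U_0$ of finitely many
selectors. The shifts $U_k$ of $U_0$ are independent beyond a fixed lag, so
$m^{-1}\sum_{k=1}^mU_k$ has variance $O(1/m)$, and its mean is within $\eta$
of $c$. Hence $\limsup_m\E|m^{-1}\sum_{k=1}^mW_k^2-c|\leq2\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Categories with $p_j=0$ almost surely never occur, so they may be deleted,
leaving $r=r_+$. For a unit vector $\mathbf v$ let
$\mathbf P_{\mathbf v}=\mathbf I-\mathbf v\mathbf v^\intercal$ be the
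projection onto its orthogonal complement. Define unit vectors
$\mathbf a\in\mathbb R^s$, $\mathbf b\in\mathbb R^r$ and an $s\times r$ matrix
$\mathbf Z$ by
\[
a_i=\sqrt{n_i/n},\qquad b_j=\sqrt{p_j},\qquad
Z_{ij}=\sqrt{\frac{n_i}{c\,p_j}}\,\bigl(\hat p^{(i)}_j-p_j\bigr).
\]

For $\mathbf u\in\mathbb R^r$ put
$f(j)=(u_j/b_j-\mathbf u^\intercal\mathbf b)/\sqrt c$. Under $\mathbf p$ this
function has mean $0$ and variance
$\mathbf u^\intercal\mathbf P_{\mathbf b}\mathbf u/c$, and
$\sum_ju_jZ_{ij}=n_i^{-1/2}\sum_{t=1}^{n_i}f(X^{(i)}_t)$. By
Proposition~\ref{prop:one}, the characteristic function of each row of
$\mathbf Z$ tends to $\exp(-\mathbf u^\intercal\mathbf P_{\mathbf b}\mathbf u/2)$.
The rows are independent, so L\'evy's continuity theorem gives
\[
\mathbf Z\Rightarrow\mathbf G\mathbf P_{\mathbf b},
\]
where $\mathbf G$ is an $s\times r$ matrix of independent standard normal
variables. In particular each $\hat p^{(i)}_j$, and hence $\hat p_j$, tends to
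$p_j$ in probability, and $\Pr\{|R|=r\}\to1$.

Centering at the pooled proportions amounts to multiplying by
$\mathbf P_{\mathbf a}$, since
\[
(\mathbf P_{\mathbf a}\mathbf Z)_{ij}
=Z_{ij}-a_i\sum_{l=1}^sa_lZ_{lj}
=\sqrt{\frac{n_i}{c\,p_j}}\,\bigl(\hat p^{(i)}_j-\hat p_j\bigr).
\]
Suppose first that $\mathbf a$ converges to a unit vector $\mathbf a_*$, and
write $\|\cdot\|^2$ for the sum of squared entries of a matrix. By
Equation~\ref{eq:def}, Slutsky's lemma and continuous mapping,
\[
\frac{X^2}{c}
=\sum_{i=1}^s\sum_{j\in R}\frac{p_j}{\hat p_j}\,
(\mathbf P_{\mathbf a}\mathbf Z)_{ij}^2
\;\Rightarrow\;
\|\mathbf P_{\mathbf a_*}\mathbf G\mathbf P_{\mathbf b}\|^2.
\]
Pass to orthonormal bases of $\mathbb R^s$ and $\mathbb R^r$ whose last vectors
are $\mathbf a_*$ and $\mathbf b$. This changes neither the norm nor the
distribution of $\mathbf G$, and the two projections now set the last row and
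the last column to zero. What remains is a sum of $(s-1)(r-1)$ squares of
independent standard normal variables.

In general, compactness of the unit sphere gives every subsequence of sample
sizes a further subsequence along which $\mathbf a$ converges. The limit
$\chi^2_{(r-1)(s-1)}$ is the same for all of them, so it is the limit of the
whole sequence.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{b95}
Billingsley, P. (1995). \emph{Probability and Measure} (3rd ed.). Wiley.

\bibitem[Cram\'er(1946)]{c46}
Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton
University Press.

\bibitem[Deonovic and Smith(2017)]{ds}
Deonovic, B.~E. and B.~J. Smith (2017). Convergence diagnostics for MCMC draws
of a categorical variable. arXiv:1706.04919.

\bibitem[Garet(2001)]{g01}
Garet, O. (2001). Limit theorems for the painting of graphs by clusters.
arXiv:math/0103027.

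\bibitem[Igelbrink and Wakolbinger(2022)]{iw22}
Igelbrink, J.~L. and A.~Wakolbinger (2022). Asymptotic Gaussianity via
coalescence probabilities in the Hammond--Sheffield urn. arXiv:2201.06576.

\bibitem[Jacobs and Lewis(1978)]{jl78}
Jacobs, P.~A. and P.~A.~W. Lewis (1978). Discrete time series generated by
mixtures II: Asymptotic properties. \emph{Journal of the Royal Statistical
Society, Series B} 40, 222--228.

\bibitem[Jacobs and Lewis(1983)]{jl83}
Jacobs, P.~A. and P.~A.~W. Lewis (1983). Stationary discrete
autoregressive-moving average time series generated by mixtures.
\emph{Journal of Time Series Analysis} 4, 19--36.

\bibitem[Lyons and Peres(2016)]{lp16}
Lyons, R. and Y.~Peres (2016). \emph{Probability on Trees and Networks}.
Cambridge University Press.

\bibitem[Phillips and Solo(1992)]{ps92}
Phillips, P.~C.~B. and V.~Solo (1992). Asymptotics for linear processes.
\emph{Annals of Statistics} 20, 971--1001.

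\bibitem[Rao and Scott(1981)]{rs81}
Rao, J.~N.~K. and A.~J. Scott (1981). The analysis of categorical data from
complex sample surveys: Chi-squared tests for goodness of fit and independence
in two-way tables. \emph{Journal of the American Statistical Association} 76,
221--230.

\bibitem[Wei\ss(2013)]{w13}
Wei\ss, C.~H. (2013). Serial dependence of NDARMA processes.
\emph{Computational Statistics and Data Analysis} 68, 213--238.

\bibitem[Wei\ss\ and G\"ob(2008)]{wg08}
Wei\ss, C.~H. and R.~G\"ob (2008). Measuring serial dependence in categorical
time series. \emph{AStA Advances in Statistical Analysis} 92, 71--89.

\end{thebibliography}
\end{document}
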